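# On the Cost of Distance in Multiagent Nonlinear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion filtering, an agent tracks the states that it cannot observe by projecting its estimate and averaging with its neighbours. This article determines how large the resulting error must be when combination weights and local corrections are optimised jointly. For dynamics whose expansion rate and Lipschitz constant equal $\lambda>1$, the optimal noise amplification on the worst network of radius $r$ and polynomial size is $(\lambda+\sqrt{\lambda^2-1})^{(4+o(1))r}$. A second sharp exponent is shown to be a floor for reversible weights on every network. For $\lambda=1+\varepsilon$, both exponents are of order $\sqrt\varepsilon$ per hop, whereas communication delay costs only order $\varepsilon$. The lower bounds allow corrections of arbitrary form, and the matching filters are globally stable.

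**Keywords:** Multiagent systems, nonlinear filtering, diffusion, combination weights, performance limits.

## 1. Introduction

Talebi and Mandic [1] study nonlinear diffusion filters in which each agent corrects only the state elements observable to it. They give conditions for the discrepancy from a centralised filter to stay bounded, and advise selecting weights and gains together. Their most general condition is interpreted as asking that missing information be available within $k$ hops, with $k$ set by the dynamics. This leaves open how small the bound can be made at a given $k$.

For linear systems, stability is well understood. Khan and Jadbabaie [2] define a tracking capacity through a norm test on constant gains. Park and Martins [3] obtain stability under joint detectability with scalar weights and local memory, while Mitra and Sundaram [4] use weights that depend on the state component. Recent designs [5,6] continue this study of feasibility. On the side of performance, polynomial scaling laws are known for noisy consensus [7,8]. The closest exponential bounds concern string instability [9] and the control energy of a prescribed network [10], and a square-root exponent appears in the stabilisation of the heat equation [11]. None of these works determines the estimation error that remains once the weights are also optimised.

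This article finds the exponential order of that error in the framework of [1]. Filters are first related, in both directions, to families of analytic functions. Lower bounds are then derived and matched by explicit designs. The proofs borrow the Chebyshev argument of Carne [12], the Poisson-integral method of Freudenberg and Looze [13], flatness-based steering [14], and the subtree weighting of Olesker-Taylor and Zanetti [15].

***Nomenclature:*** Logarithms are natural, and the following notation is used.

| Symbol | Meaning |
|---|---|
| $\mathcal N$, $N$ | set and number of agents |
| $f^t$, $Df$ | $t$-th iterate and Jacobian of $f$ |
| $T_m$ | Chebyshev polynomial, $T_m(\cosh\vartheta)=\cosh m\vartheta$ |
| $\alpha(\lambda)$ | $\log(\lambda+\sqrt{\lambda^2-1})$ |
| $K$ | positive constants depending only on $f$ and the rates $\rho,\mu$, never on the network or filter |

### 1.1 Problem Formulation

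Agents lie on a connected undirected graph. The state consists of blocks in $\mathbb R^d$, each observed by a nonempty set $\mathcal S$ of *informed* agents. With the block index suppressed,

$$x_{n+1}=f(x_n)+\sigma v_n,\qquad y_{a,n}=x_n+\sigma w_{a,n}\quad(a\in\mathcal S),\tag{1}$$

where all noises are independent standard Gaussian vectors.

**Assumption 1:** The map $f$ is a differentiable bijection, and $f$, $f^{-1}$, $Df$ are globally Lipschitz. With $\Lambda_t=\sup_x\|Df^t(x)\|$, the expansion rate satisfies

$$\lambda=\lim_t\Lambda_t^{1/t}=\inf_t\Lambda_t^{1/t}>1.$$

Let $L\ge\lambda$ be the infimum, over norms on $\mathbb R^d$, of the Lipschitz constant of $f$. One has $L=\lambda$ for linear maps, and for scalar maps that are steepest at a fixed point.

For each block, the agents run

$$\phi_{i,n}=f(\hat x_{i,n-1})+u_{i,n},\qquad \hat x_{i,n}=\sum_jc_{ij}\phi_{j,n}.\tag{2}$$

The correction $u_{i,n}$ may be any measurable function of the observations and past messages available to agent $i$. A gain multiplying the innovation, as in [1], is a special case.

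**Assumption 2:** The matrix $C=(c_{ij})$ is fixed, common to all blocks, row-stochastic and irreducible. Its off-diagonal entries vanish outside the edges of the graph. Moreover, $u_{i,n}=0$ for $i\notin\mathcal S$.

This corresponds to Assumptions 3 and 4 of [1]. The weights are *reversible* if $\nu_ic_{ij}=\nu_jc_{ji}$, where $\nu$ is the stationary distribution of $C$. Metropolis, Laplacian and uniform averaging weights are reversible. On a tree, all admissible weights are reversible.

### 1.2 From Boundedness to Amplification

Let $\epsilon_{i,n}=x_n-\hat x_{i,n}$, and let $D$ be the largest norm of an initial error. In keeping with [1], a filter is *stable* if, for some $\gamma<1$,

$$\big(\mathsf E\|\epsilon_{i,n}\|^2\big)^{1/2}=O(\gamma^nD+\sigma)\tag{3}$$

uniformly in $n$, the initial state, and all small $D,\sigma$. It is *globally stable* if this holds for all $D,\sigma$. Its *amplification* is measured from exact initial estimates:

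$$\Gamma=\sup_{\text{blocks},\,i,\,x_0,\,n}\ \limsup_{\sigma\to0}\ \sigma^{-2}\,\mathsf E\|\epsilon_{i,n}\|^2 .\tag{4}$$

The infimum of $\Gamma$ over all admissible weights and stable filters is denoted by $\Gamma^\star$.

**Remark 1:** The centralised estimate $\hat x_n=y_{a,n}$ has amplification $d$. By the triangle inequality, the exponents found below also govern the centralised/distributed discrepancy studied in [1].

### 1.3 From Filters to Analytic Functions

For $\mathcal U\subset\mathcal N$ and $\rho>1$, a *$(\mathcal U,\rho)$-profile* is a family of real power series $\Omega_i(s)=\sum_{t\ge0}\omega_{i,t}s^t$, convergent on a neighbourhood of $|s|\le\rho$, with

$$\Omega_i(1)=1\quad(i\in\mathcal N),\qquad \Omega_i(s)=s\sum_jc_{ij}\Omega_j(s)\quad(i\notin\mathcal U).\tag{5}$$

Its *size* is $M=\max_i\max_{|s|\le\rho}|\Omega_i(s)|$. Informally, $\omega_{i,t}$ is the weight that agent $i$ gives to information of age $t$. Iterating (5) shows that $\omega_{i,t}=0$ for $t<\operatorname{dist}(i,\mathcal U)$.

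Let $\mathcal S^+$ consist of $\mathcal S$ and its neighbours.

**Lemma 1:** Suppose that $\Gamma<\infty$, $\mathcal S^+\ne\mathcal N$ and $1<\rho<\lambda$.

(i) One has $\Gamma\ge1$, and there is an $(\mathcal S^+,\rho)$-profile of size $M\le K\sqrt\Gamma$.

(ii) If the filter is stable, every $z_0\in\mathbb R^N$ starts a sequence $z_t=O(\rho^{-t})$ with $z_{t+1}=Cz_t$ outside $\mathcal S^+$.

*Proof of Lemma 1:* Given in SM-1.

**Lemma 2:** Let $C$ be supported on a spanning tree, let $a\in\mathcal S$, and let $o$ be any agent. Suppose that the restriction of $C$ to the agents off the path from $a$ to $o$ is empty or has spectral radius below $1/L$. If $\rho>\lambda$, every $(\{a\},\rho)$-profile of size $M$ yields a globally stable filter for that block with $\Gamma\le KM^2$.

*Proof of Lemma 2:* Given in SM-2.

## 2. Performance Limits and Attainability

### 2.1 The Case of Reversible Weights

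Write $\|z\|_{\mathcal V}^2=\sum_{i\in\mathcal V}\nu_i|z_i|^2$. A reversible $C$ is a self-adjoint contraction in the corresponding inner product.

**Lemma 3:** Let $C$ be reversible, and let its restriction to $\mathcal N\setminus\mathcal U$ have norm at most $\theta>0$. Suppose that $Cz=\zeta z$ outside $\mathcal U$, where $\zeta\in\mathbb C\setminus[-\theta,\theta]$. If $\operatorname{dist}(\mathcal V,\mathcal U)\ge m\ge1$, then

$$\|z\|_{\mathcal V}\le\frac{\|z\|_{\mathcal U}}{\operatorname{dist}(\zeta,[-\theta,\theta])\,|T_{m-1}(\zeta/\theta)|}.$$

*Proof of Lemma 3:* Given in SM-3.

Define

$$\kappa(\lambda)=\frac1\pi\int_0^{\arccos(1/\lambda)}\log\frac{\lambda^4\cos^2\vartheta-1}{\lambda^2\sin^2\vartheta}\,d\vartheta.\tag{6}$$

This function is continuous and, as $\varepsilon\to0$ (see SM-4),

$$\kappa(1+\varepsilon)\sim\tfrac4\pi\log(1+\sqrt2)\sqrt\varepsilon\approx1.122\sqrt\varepsilon,\qquad \alpha(1+\varepsilon)\sim\sqrt{2\varepsilon}.\tag{7}$$

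**Theorem 1:** Let $1<\rho<\lambda$ and $k\ge4$. On any graph, if the informed sets of two blocks are $k$ hops apart, then every filter with reversible weights has

$$\Gamma\ge K^{-1}e^{2k\kappa(\rho)}.$$

For symmetric weights, a single block and an agent $k$ hops from $\mathcal S$ suffice, with the bound divided by $N$.

*Proof of Theorem 1:* Given in SM-4.

**Remark 2:** Theorem 1 quantifies the $k$-hop condition of [1]. An amplification of at most $\Gamma$ requires $k\le\log(K\Gamma)/(2\kappa(\rho))$, whatever the reversible weights and gains. This holds even if the informed agents know the state exactly.

### 2.2 The Case of Arbitrary Weights

Reversibility cannot simply be dropped. On a ring of $2k$ agents, let each agent copy its predecessor and let each informed agent send its observation. Then $\Gamma\le K\mu^{4k}$ for any $\mu>\lambda$, which beats Theorem 1 when $\lambda$ is near one. Cut vertices rule out this saving.

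**Theorem 2:** Let $1<\rho<\lambda$. For two blocks, suppose that $m+1\ge2$ agents outside $\mathcal S_1^+\cup\mathcal S_2^+$ lie on every path from $\mathcal S_1^+$ to $\mathcal S_2^+$. Then, for all admissible weights and corrections,

$$\Gamma\ge K^{-1}e^{m\alpha(\rho)}.$$

*Proof of Theorem 2:* Given in SM-5.

The hardest networks are branched. A *spider* consists of a centre with $q$ paths, or legs, of $r$ agents each attached to it.

**Theorem 3:** Let $1<\mu<\lambda$. Consider a spider with $q\ge2$ and $r\ge3$, in which the tip of each leg is the only informed agent of some block. For all admissible weights, every stable filter has

$$\Gamma\ge K^{-1}\min\big\{e^{q/K},\ e^{4r\alpha(\mu)}\big\}.$$

If the weights are symmetric and $r\ge\mu/(\mu-1)$, then $\Gamma\ge K^{-1}e^{q/K}$.

*Proof of Theorem 3:* Given in SM-6.

**Remark 3:** The two terms reflect a conflict in the choice of weights. If no leg relies strongly on the centre, each leg carries an unstable mode, and one tip has to cancel them all. If some leg does, its own tip is barely heard and has to send very large corrections. With symmetric weights, the error can be exponential in $N$ even though all information lies within a fixed number of hops.

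### 2.3 The Case of Optimised Weights

Both constructions below use primitive, reversible weights.

**Theorem 4:** Let $\mu>L$. For every graph of radius $r$ and every placement of informed agents, there are weights and a globally stable filter with

$$\Gamma\le KN^2e^{4r\alpha(\mu)}.$$

*Proof of Theorem 4:* Given in SM-7.

**Theorem 5:** Consider a path of $k$ edges and two blocks, one observed only at each end. Then

$$\lim_{k\to\infty}k^{-1}\log\Gamma^\star=2\kappa(\lambda),$$

and this exponent is attained by globally stable filters.

*Proof of Theorem 5:* Given in SM-8.

**Corollary 1:** Suppose that $L=\lambda$.

(a) The supremum of $\Gamma^\star$ over graphs of radius at most $r$ with $N\le r^4$, and over placements of informed agents, is

$$\big(\lambda+\sqrt{\lambda^2-1}\big)^{(4+o(1))r}.$$

(b) Consider trees of diameter $k\to\infty$ with $\log N=o(k)$, in which every leaf is the only informed agent of some block. Then

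$$2\kappa(\lambda)-o(1)\le k^{-1}\log\Gamma^\star\le2\alpha(\lambda)+o(1).$$

Paths attain the left-hand side and spiders attain the right-hand side.

*Proof of Corollary 1:* Combine Theorems 1, 4 and 5 with Theorem 3 for $q=r^2$, and let $\rho,\mu\to\lambda$. A tree of diameter $k$ has radius $\lceil k/2\rceil$. ∎

**Remark 4:** The constructions use memory at the informed agents, and it is not claimed that memoryless gains attain these exponents. If $L>\lambda$, a gap remains between Theorems 3 and 4, while Theorem 5 is still sharp.

## 3. Numerical Example

Take $f(x)=x+0.01\sin x$, so that $L=\lambda=1.01$, $\kappa\approx0.112$ and $\alpha\approx0.141$. As a benchmark, predictions $f^t(y_{a,n-t})$ can be relayed along shortest paths, giving $\Gamma\le K\mu^{2k}$ for any $\mu>\lambda$. Relaying needs separate weights for each block, as in [4]. The table evaluates the exponents and involves no simulation.

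| Scheme | Exponent per hop | Error growth per hop |
|---|---|---|
| Relaying | $2\log\lambda$ | 0.086 dB |
| Best diffusion filter, path | $2\kappa(\lambda)$ | 0.97 dB |
| Best diffusion filter, worst tree | $2\alpha(\lambda)$ | 1.23 dB |

On the trees of Corollary 1(b), one hop of optimised diffusion therefore costs as much as about eleven to fourteen hops of relaying.

## 4. Conclusion

The exponential order of the best error attainable in the framework of [1] has been determined for paths and, when $L=\lambda$, for worst-case networks. Joint design of weights and corrections keeps the error bounded at any distance. On trees, however, its logarithm must grow at order $\sqrt{\lambda-1}$ per hop for weakly expanding dynamics. Avoiding this cost requires leaving Assumption 2, for instance by letting the weights depend on the block.

## Supplementary Material

### SM-1: Proof of Lemma 1

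Put $\mu=(\rho+\lambda)/2$ and fix a horizon $h$.

*An expanding orbit.* The following selection is in the spirit of Pliss's lemma. For large $n$, choose $x$ and a unit vector $b_n$ such that the vectors $b_j=Df^{n-j}(f^j(x))^{\mathsf T}b_n$ satisfy $\|b_0\|\ge\lambda^n/2$. Then $\|b_1\|\ge\lambda^n/(2\Lambda_1)$, whereas $\mu^j\|b_j\|\le\mu^n\Lambda_1^h$ for $j>n-h$. Hence, for large $n$, a maximiser $j$ of $\mu^j\|b_j\|$ over $1\le j\le n$ has $j\le n-h$.

Set $\bar x_t=f^{j-1+t}(x)$ and $\ell_t=b_{j+t}/\|b_j\|$. Within the horizon,

$$\|\ell_0\|=1,\qquad\|\ell_t\|\le\mu^{-t},\qquad \ell_{t+1}^{\mathsf T}Df(\bar x_{t+1})=\ell_t^{\mathsf T}.\tag{8}$$

*Part (i).* Start the system and all estimates at $\bar x_0$. For $i\notin\mathcal S^+$, (2) reads $\hat x_{i,n+1}=\sum_jc_{ij}f(\hat x_{j,n})$. Thus $\epsilon_{i,1}=\sigma v_0$, which gives $\Gamma\ge1$, and

$$\epsilon_{i,n+1}=Df(\bar x_n)\sum_jc_{ij}\epsilon_{j,n}+\sigma v_n+R_{i,n},\tag{9}$$

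where

$$\|R_{i,n}\|\le K\sum_jc_{ij}\big(\|x_n-\bar x_n\|+\|\epsilon_{j,n}\|\big)\|\epsilon_{j,n}\|.$$

Since $\Gamma<\infty$, one has $\mathsf E\|R_{i,n}\|=O(\sigma^2)$ for fixed $n$ as $\sigma\to0$.

Let $\chi=\sqrt{\pi/2}\,\operatorname{sign}(\ell_0^{\mathsf T}v_0)$, so that $\mathsf E[\chi\ell_0^{\mathsf T}v_0]=1$. Let $z_t(i)$ be the limit of $\sigma^{-1}\mathsf E[\chi\,\ell_t^{\mathsf T}\epsilon_{i,t+1}]$ along a subsequence $\sigma\to0$ common to all $i$ and $t\le h$. As $\chi$ is independent of $v_n$ for $n\ge1$, (8) and (9) give

$$|z_t(i)|\le2\sqrt\Gamma\mu^{-t}\ \text{ for all }i,\qquad z_0=1,\ \ z_{t+1}=Cz_t\ \text{ outside }\mathcal S^+.$$

The bound does not depend on $h$, so a diagonal argument extends these relations to all $t$. The functions

$$\Omega_i(s)=1-(1-s)\sum_tz_t(i)s^t$$

then satisfy (5) and have size at most $K\sqrt\Gamma$.

*Part (ii).* Start the system at $\bar x_1$, with $\epsilon_{i,0}=\sigma z_0(i)\ell_0$. Repeat the argument with $\sigma^{-1}\mathsf E[\ell_t^{\mathsf T}\epsilon_{i,t}]$. Here (3) supplies a bound $O(\mu^{-t})$ that is independent of $h$. ∎

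### SM-2: Proof of Lemma 2

Only agent $a$ applies corrections, so that

$$\phi_{i,n+1}=f\Big(\sum_jc_{ij}\phi_{j,n}\Big)\qquad(i\ne a).\tag{10}$$

Write the path as $a=p_0,\dots,p_h=o$, and call the components off it *branches*. Choose a norm in which $f$ has a Lipschitz constant $L'$ such that $L'J$ has spectral radius below one, for the restriction $J$ of $C$ to each branch. Below, $O(\cdot)$, $o(\cdot)$ and $\gamma<1$ may depend on the network and profile, but not on time or the initial values.

*Step 1: targets.* Write $y_m=y_{a,m}$ for $m\ge1$, and set $y_m=f^m(\hat x_{a,0})$ for $m\le0$. Define

$$Y_{n,t}=f^t(y_{n-t}),\qquad\psi_{i,n}=\sum_t\omega_{i,t}Y_{n,t}.$$

Let $\mu=(\lambda+\rho)/2$. Then $\Lambda_t\le K\mu^t$, and telescoping (1) gives

$$\big(\mathsf E\|Y_{n,t}-x_n\|^4\big)^{1/4}\le K\mu^t\big(\sigma+D\,\mathbf 1_{t\ge n}\big).\tag{11}$$

Cauchy's estimate gives $|\omega_{i,t}|\le M\rho^{-t}$. Since $\sum_t\omega_{i,t}=1$,

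$$\big(\mathsf E\|\psi_{i,n}-x_n\|^2\big)^{1/2}\le KM\big(\sigma+(\mu/\rho)^nD\big).\tag{12}$$

*Step 2: reconstruction.* If $h=0$, agent $a$ sends $\psi_{o,n}$, and Steps 2 and 3 are skipped. Otherwise, at time $n$ it knows the messages of $p_0$ and $p_1$ up to time $n-1$.

Given estimates of the messages of a path agent, it simulates the attached branches by (10), starting from $f(\hat x_{a,0})$. The vector $e_m$ of simulation error norms obeys $e_{m+1}\le L'Je_m+O(\text{input error})$ entrywise.

Given estimates for $p_{j-1}$, $p_j$ and the branches at $p_j$ up to time $n-j$, it applies $f^{-1}$ to (10) at $p_j$. Solving gives estimates for $p_{j+1}$ up to time $n-j-1$.

By induction, all messages at time $n-h$ are recovered with error $O(\gamma^nD)$. For $n\le h$, the guess $f(\hat x_{a,0})$ is used instead for the other agents' messages at time one. Running (10) forward at most $h$ steps gives $(\phi_{i,n})_{i\ne a}$ with error $O(\gamma^nD)$.

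*Step 3: steering.* By (10), $\phi_{o,n+h}$ is a Lipschitz function of the messages at time $n$ alone. It depends on $\phi_{a,n}$ through a composition of $h$ bijections. Agent $a$ chooses $\phi_{a,n}$ so that this function, evaluated at the reconstructed messages, equals $\psi_{o,n+h}$. This is causal because $\omega_{o,t}=0$ for $t<h$. It follows that

$$\phi_{o,n}=\psi_{o,n}+O(\gamma^nD).\tag{13}$$

For $n\le h$ this holds as well, since both messages equal $f^n(x_0)+O(D)$.

*Step 4: comparison.* Given $\delta\ge0$, call a sequence *small* if its root mean square is $O(\gamma^nD+\delta)$. Let $\phi'$ satisfy (10) up to small additive defects. Suppose that $\phi_{i,1}-\phi'_{i,1}$ has root mean square $O(D+\delta)$ for $i\ne a$, and that $\phi_o-\phi'_o$ is small. Then every $\phi_i-\phi'_i$ is small.

To see this, move from $p_h$ to $p_0$. Once the difference at $p_j$ is small, the stable recursion with matrix $L'J$ makes it small on the branches at $p_j$. If $j\ge1$, applying $f^{-1}$ to (10) at $p_j$ then bounds the difference at $p_{j-1}$ by small terms.

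*Step 5: stability.* Apply Step 4 with $\phi'_{i,n}=x_n$ and $\delta=\sigma$, using (12) and (13). Each $\hat x_{i,n}$ is a convex combination of messages, so (3) holds for all $D$ and $\sigma$.

*Step 6: amplification.* Let $D=0$ and $\phi'=\psi$. Then $\psi_{i,1}=f(x_0)=\phi_{i,1}$ for $i\ne a$. By (5), the defect of $\psi$ in (10) is

$$\sum_t\omega_{i,t+1}f(Y_{n,t})-f\Big(\sum_t\omega_{i,t+1}Y_{n,t}\Big),\qquad\text{where }\sum_t\omega_{i,t+1}=1.$$

Expand $f$ about $x_n$. The constant and linear terms cancel, and the remainder at displacement $e$ is at most $K\min(\|e\|,\|e\|^2)$. By (11), the root mean square of the defect is

$$O\Big(\sigma^2+\sum_t\rho^{-t}\min(\sigma\mu^t,\sigma^2\mu^{2t})\Big)=o(\sigma),$$

using dominated convergence. Step 4 gives $\phi_{i,n}-\psi_{i,n}=o(\sigma)$ in root mean square, and (12) yields $\Gamma\le KM^2$. ∎

### SM-3: Proof of Lemma 3

Let $\mathcal B=\mathcal N\setminus\mathcal U$, $J=C_{\mathcal{BB}}$ and $b=C_{\mathcal{BU}}z_{\mathcal U}$. Then $(\zeta-J)z_{\mathcal B}=b$, and so

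$$\|z\|_{\mathcal B}\le\|z\|_{\mathcal U}/\operatorname{dist}(\zeta,[-\theta,\theta]).$$

With $P(x)=T_{m-1}(x/\theta)$, one has $(P(\zeta)-P(J))z_{\mathcal B}=Q(J)b$ for a polynomial $Q$ of degree at most $m-2$. The vector $b$ is supported on neighbours of $\mathcal U$, so $Q(J)b$ vanishes on $\mathcal V$. Thus $P(\zeta)z=P(J)z_{\mathcal B}$ on $\mathcal V$. The claim follows from $\|P(J)\|\le1$. ∎

### SM-4: Derivation of (7) and Proof of Theorem 1

Define $g(\cosh\vartheta)=|\operatorname{Re}\vartheta|$ for complex $\vartheta$. This is the Green function of $[-1,1]$, which has the classical representation

$$g(\zeta)=\log2+\frac1\pi\int_0^\pi\log|\zeta-\cos\vartheta|\,d\vartheta.$$

Since $g(1)=0$, on $|s|=\rho$ one has

$$\log\rho+g(1/s)=\frac1\pi\int_0^\pi\log\frac{|1-s\cos\vartheta|}{1-\cos\vartheta}\,d\vartheta.$$

Let $\mathsf P_\rho$ denote the Poisson average over $|s|=\rho$, seen from $s=1$. For real $b$ with $|b|\le1/\rho$, harmonicity gives $\mathsf P_\rho\log|1-bs|=\log(1-b)$. For $|b|>1/\rho$, the identity $|1-bs|=|s-b\rho^2|/\rho$ on the circle gives the value $\log(|b\rho^2-1|/\rho)$. Pairing $\vartheta$ with $\pi-\vartheta$ yields

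$$\log\rho+\mathsf P_\rho\,g(1/s)=\kappa(\rho).\tag{14}$$

Substituting $\sin\vartheta=x\sqrt{1-\lambda^{-2}}$ in (6) gives

$$\kappa(\lambda)=\frac{\sqrt{1-\lambda^{-2}}}{\pi}\int_0^1\log\frac{1+\lambda^2(1-x^2)}{x^2}\,\frac{dx}{\sqrt{1-(1-\lambda^{-2})x^2}}.$$

Continuity and (7) follow by dominated convergence, as the integral equals $2\sqrt2\log(1+\sqrt2)$ at $\lambda=1$.

For Theorem 1, assume $\Gamma<\infty$. Label the two blocks so that $\mathcal U=\mathcal S_1^+$ and $\mathcal V=\mathcal S_2^+$ satisfy $\nu(\mathcal V)\ge\nu(\mathcal U)$. These sets are at least $m=k-2$ hops apart. Take the profile of the first block from Lemma 1. For non-real $\zeta$ and $g=g(\zeta)$,

$$|T_{m-1}(\zeta)|\ge\sinh((m-1)g)\ge e^{(m-2)g}\sinh g\ge e^{(m-2)g}|\operatorname{Im}\zeta|.$$

Lemma 3, with $\theta=1$ and $\zeta=1/s$, therefore gives

$$\|\Omega(s)\|_{\mathcal V}\le M\sqrt{\nu(\mathcal U)}\;e^{-(m-2)g(1/s)}\,|\operatorname{Im}(1/s)|^{-2}$$

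for non-real $s$ with $|s|=\rho$. The logarithm of the last factor is integrable on the circle.

The functions $s^{-m}\Omega_i(s)$, $i\in\mathcal V$, are analytic in the disc. Hence $\log\|s^{-m}\Omega(s)\|_{\mathcal V}$ is subharmonic, and its value $\frac12\log\nu(\mathcal V)$ at $s=1$ is at most its Poisson average. By (14),

$$\log M\ge m\kappa(\rho)+\tfrac12\log\frac{\nu(\mathcal V)}{\nu(\mathcal U)}-K.$$

Together with $M\le K\sqrt\Gamma$, this proves the first claim. For the second, let $\mathcal V$ consist of the distant agent. As $\nu$ is uniform, $\nu(\mathcal V)/\nu(\mathcal U)\ge1/N$. ∎

### SM-5: Proof of Theorem 2

Assume $\Gamma<\infty$. List the separating agents as $i_0,\dots,i_m$ along a shortest path from $\mathcal S_1^+$ to $\mathcal S_2^+$. Each of them separates $\mathcal S_1^+$ and the earlier ones from the later ones and $\mathcal S_2^+$, since otherwise it could be bypassed.

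The Markov chain $X$ with kernel $C$, watched only on these agents, is therefore an irreducible birth–death chain, which is reversible. After exchanging the blocks if necessary, its stationary mass at $i_m$ is at least that at $i_0$.

Let $\tau'$ be the hitting time of $i_0$ for the watched chain. Apply Lemma 3 to that chain, with $z_j=\mathsf E_{i_j}\rho^{-\tau'}$, $\zeta=\rho$ and $\theta=1$. This gives

$$z_m\le\frac1{(\rho-1)T_{m-1}(\rho)}.$$

Starting from $i_m$, the time $\tau$ at which $X$ reaches $\mathcal S_1^+$ is at least $\tau'$. For the profile of the first block, iterating (5) gives $\Omega_{i_m}(s)=\mathsf E_{i_m}[s^\tau\Omega_{X_\tau}(s)]$ when $|s|<1$. Thus $|\Omega_{i_m}|\le Mz_m$ on $|s|=1/\rho$, while $|\Omega_{i_m}|\le M$ on $|s|=\rho$. Hadamard's three-circle theorem yields

$$1=|\Omega_{i_m}(1)|^2\le M^2z_m\le K\Gamma e^{-m\alpha(\rho)}.\qquad∎$$

### SM-6: Proof of Theorem 3

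Put $\rho=(\mu+\lambda)/2$. The weights are reversible, as the graph is a tree. Consider the block of a tip $a$ with neighbour $a'$. Set $\mathcal B=\mathcal N\setminus\{a,a'\}$, $J=C_{\mathcal{BB}}$ and $b=(c_{ia'})_{i\in\mathcal B}$. By irreducibility, all eigenvalues of $J$ are below one.

*Unstable modes force zeros.* Let $\eta$ be a real eigenvector of $J$ with eigenvalue $\theta>1/\rho$. If $\langle\eta,b\rangle=0$, the sequences of Lemma 1(ii) satisfy $\langle\eta,z_t\rangle=\theta^t\langle\eta,z_0\rangle$. For $z_0=\eta$, this contradicts their decay. Hence $\langle\eta,b\rangle\ne0$ for every such eigenvector, which also forces $\theta$ to be simple.

For the profile of Lemma 1(i), (5) gives

$$(1-s\theta)\langle\eta,\Omega_{\mathcal B}(s)\rangle=s\langle\eta,b\rangle\,\Omega_{a'}(s),$$

so $\Omega_{a'}(1/\theta)=0$. Divide $\Omega_{a'}$ by the Blaschke factors of these distinct zeros in $|s|<\rho$. The maximum principle and $\Omega_{a'}(1)=1$ give

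$$K\sqrt\Gamma\ge M\ge\prod_{\theta>1/\rho}\beta(\theta),\qquad\beta(\theta)=\frac{\rho^2\theta-1}{\rho(1-\theta)},\tag{15}$$

where the product runs over eigenvalues of $J$. The function $\beta$ is increasing and exceeds one on $(1/\rho,1)$.

Call a leg *slow* if the restriction of $C$ to it has spectral radius at least $1/\mu$.

*Case 1: all legs are slow.* Take any tip. The other $q-1$ legs form a block-diagonal principal submatrix of $J$. By the Perron–Frobenius and interlacing theorems, $J$ has at least $q-1$ eigenvalues in $[1/\mu,1)$. Then (15) gives $K\sqrt\Gamma\ge\beta(1/\mu)^{q-1}$.

For symmetric weights, the constant vector on a leg has Rayleigh quotient at least $1-1/r$. This case therefore applies whenever $r\ge\mu/(\mu-1)$.

*Case 2: some leg is not slow.* Let $a$ be its tip. Apply Lemma 3 with $\mathcal U$ the complement of this leg, $\mathcal V=\{a,a'\}$, $z\equiv1$, $\zeta=1$ and $\theta=1/\mu$. It gives

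$$\delta:=\nu_a+\nu_{a'}\le(1-1/\mu)^{-2}T_{r-2}(\mu)^{-2}\le Ke^{-2r\alpha(\mu)}.$$

As $\Gamma\ge1$, it suffices to treat $r$ so large that $\delta<(1-1/\mu)/2$. The stationary flow out of $\mathcal B$ is at most $\delta$. Hence the constant vector on $\mathcal B$ has Rayleigh quotient at least $1-\delta/(1-\delta)\ge1-2\delta$ for $J$. By (15),

$$M\ge\beta(1-2\delta)\ge\frac{\rho-1}{2\rho\delta},$$

and so $\Gamma\ge K^{-1}e^{4r\alpha(\mu)}$. ∎

### SM-7: Proof of Theorem 4

Take a breadth-first spanning tree rooted at a centre $o$. Let $d_i\le r$ be the depth of agent $i$, and let $n_i$ be the size of its subtree, including $i$. Write $\alpha=\alpha(\mu)$, $p=e^{\alpha}/(2\mu)$ and $p'=e^{-\alpha}/(2\mu)$, so that $p+p'=1$.

Agent $i$ gives weight $p$ to its parent, $p'n_j/n_i$ to each child $j$, and $p'/n_i$ to itself. The root adds the weight $p$ to its own. This is a geometrically tilted version of the weighting in [15]. The matrix is primitive, and detailed balance holds with $\nu_i\propto n_ie^{-2\alpha d_i}$. The subtree sizes at each depth sum to at most $N$, so

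$$\min_i\nu_i\ge(1-e^{-2\alpha})\,e^{-2\alpha r}/N.\tag{16}$$

Let $C'$ be $C$ without the extra weight $p$ at the root. For $\xi_i=e^{\alpha d_i}$,

$$C'\xi\le(pe^{-\alpha}+p'e^{\alpha})\,\xi=\xi/\mu$$

entrywise. Hence the nonnegative self-adjoint matrix $C'$ has norm at most $1/\mu$. Since $C-C'$ is positive semidefinite of rank one, all eigenvalues of $C$ other than $1$ lie in $[-1/\mu,1/\mu]$. The spectral expansion then gives

$$\big|(C^t)_{ia}/\nu_a-1\big|\le\mu^{-t}/\sqrt{\nu_i\nu_a}.$$

For each block, choose one informed agent $a$ and set

$$\Omega_i(s)=1+(1-s)\sum_{t\ge0}\Big(\frac{(C^t)_{ia}}{\nu_a}-1\Big)s^t.$$

For $|s|<1$ this equals $(1-s)[(I-sC)^{-1}]_{ia}/\nu_a$. Thus (5) holds with $\mathcal U=\{a\}$, and it extends to $|s|<\mu$ by analyticity. With $\rho=(L+\mu)/2$, (16) bounds the size of this profile by $KNe^{2\alpha r}$.

The restriction of $C$ off the path from $a$ to $o$ is a principal submatrix of $C'$, so its spectral radius is at most $1/\mu<1/L$. Lemma 2 now gives the required filter. ∎

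### SM-8: Proof of Theorem 5

The lower bound is Theorem 1 with $\rho\uparrow\lambda$.

For the upper bound, label the agents $0,\dots,k$. Give weight $1/2$ to each neighbour, and set $c_{00}=c_{kk}=1/2$. By symmetry, it suffices to treat the block observed by agent $0$.

Define $V_{-1}=V_0=1$ and $V_{m+1}(\zeta)=2\zeta V_m(\zeta)-V_{m-1}(\zeta)$. For $m\ge0$,

$$V_m(\cosh\vartheta)=\sum_{l=-m}^m(-1)^{m-l}e^{l\vartheta},$$

so that $V_m(1)=1$ and $|V_m(\zeta)|\le(2m+1)e^{mg(\zeta)}$.

Fix $\mu>\lambda$. Let $H$ be analytic in $|s|<\mu$ and real on the real axis, with $\operatorname{Re}H$ the harmonic extension of $g(1/s)$ from $|s|=\mu$. Set

$$\Omega_j(s)=s^k\,V_{k-j}(1/s)\,e^{k(H(1)-H(s))}.$$

These functions are analytic in $|s|<\mu$, and the recurrence gives (5) with $\mathcal U=\{0\}$. Their moduli extend continuously to $|s|=\mu$. There, by (14), they are at most

$$(2k+1)\,\mu^ke^{kH(1)}=(2k+1)\,e^{k\kappa(\mu)}.$$

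The same bound holds inside the disc by the maximum principle.

Apply Lemma 2 with $a=0$, $o=k$ and $\rho=(\lambda+\mu)/2$. No agent lies off the path, so $L$ plays no role. The resulting filter is globally stable and has

$$\Gamma\le K(2k+1)^2e^{2k\kappa(\mu)}.$$

Letting $k\to\infty$ and then $\mu\downarrow\lambda$ gives the claim. ∎
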